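# Exact Conditions for the Concavity of the Sum-Rate Function in OFDM Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine when the sum rate of $K$ interfering single-antenna links on $N$ orthogonal subcarriers is concave in the transmit powers, with interference treated as noise. Under per-user power budgets, concavity holds if and only if, on each subcarrier, the Hessian is negative semidefinite at the $2^K$ points where every user is either silent or at full power. This replaces earlier sufficient conditions by an exact one, for arbitrary gains and positive rate weights. When $K$ is part of the input, deciding concavity is strongly coNP-complete. For unit weights, we give explicit conditions in three cases: two users, networks that are concave at all power levels, and symmetric networks that are concave for every number of users.**

***Index Terms*—OFDM, power control, sum rate, necessary and sufficient conditions for concavity, computational complexity.**

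## I. Introduction

Links that share a frequency band must balance their own rates against the interference they cause. If the sum rate is concave in the powers, every local optimum is global, and standard convex methods find the best allocation. It is therefore useful to know exactly which channels have this property.

Maximizing the sum rate is NP-hard in general [2], [3]. In [3], frequency division is shown to be optimal under strong interference. Symmetric networks with a continuous spectrum are solved in [4] and [5]. The works [6] and [7] exploit convexity in the rate variables, which is a different property from concavity in the powers. In [8], channel conditions are given under which the multicarrier problem can be solved in polynomial time.

The closest work is that of Chi, Kim, Ha, and Lee [1]. They obtain sufficient conditions for concavity by letting the terms of a Taylor expansion vary independently over intervals, and they point out that the result can be very loose. They also describe earlier sufficient conditions of Yamamoto [9], based on diagonal dominance. Liu *et al.* [10] give sufficient conditions for the two-user multi-antenna Z channel. They ask for a characterization of the networks with acyclic interference whose weighted sum rate is concave.

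We show that the power vectors at which the Hessian is negative semidefinite always form a convex set. This leads to the following results.

- Concavity under per-user budgets is equivalent to $N2^K$ explicit matrix inequalities (Theorem 2). For two users with unit weights on one subcarrier, these are four scalar inequalities (Theorem 1).
- Deciding concavity is strongly coNP-complete when $K$ is part of the input (Theorem 3). Thus no exact test runs in time polynomial in $K$ unless P = NP.
- Concavity at all power levels is equivalent to $K+1$ matrix inequalities per subcarrier, and we list all such networks for unit weights (Theorem 4). Theorems 2 and 4 answer the question of [10] for single-antenna links with positive weights.
- A symmetric network with unit weights and cross gain $0<\alpha\le 1/6$ has a concave sum rate for every $K$ if and only if its peak signal-to-noise ratio (SNR) is at most $2/(1-2\alpha)$ (Theorem 5). The conditions of [1] require $2\alpha(K-1)\le1$.

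The key step is an instance of the transformer inequality for the matrix geometric mean [11], and we include a direct proof. To our knowledge, the resulting vertex criterion for the sum rate is new.

## II. System Model and Problem Description

We use the model of [1] and add rate weights $w_k>0$. On subcarrier $n$, user $k$ transmits with power $p_k^n$ and has noise power $\eta_k^n>0$. The gain from transmitter $l$ to receiver $k$ is $g_{lk}^n\ge0$, with $g_{kk}^n>0$. Put $\alpha_{lk}^n=g_{lk}^n/g_{kk}^n$ and $\sigma_k^n=\eta_k^n/g_{kk}^n$. The objective is

$$R=\sum_{n=1}^N\sum_{k=1}^K w_k\log\left(1+\frac{p_k^n}{\sigma_k^n+\sum_{l\ne k}\alpha_{lk}^np_l^n}\right). \tag{1}$$

Given budgets $P_k^{\max}>0$, the feasible set is defined by

$$p_k^n\ge0,\qquad \sum_{n=1}^Np_k^n\le P_k^{\max}\qquad\text{for all }k,n. \tag{2}$$

The case of *unit weights*, $w_k=1$ for all $k$, is the problem in [1]. Unless stated otherwise, "concave" means concave on the set (2).

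Fix a subcarrier and drop its index. Let $A$ be the matrix with zero diagonal and $A_{kl}=\alpha_{lk}$ for $l\ne k$. Let $B=I+A$ and $W=\operatorname{diag}(w)$. The interference-plus-noise powers and total received powers are

$$s(p)=\sigma+Ap,\qquad t(p)=\sigma+Bp. \tag{3}$$

The subcarrier contributes $\sum_kw_k(\log t_k-\log s_k)$ to $R$. With $S=\operatorname{diag}(s)$ and $T=\operatorname{diag}(t)$, the negative of its Hessian is

$$Q(p)=B^TWT^{-2}B-A^TWS^{-2}A. \tag{4}$$

We write $Q^n$ when the subcarrier matters. The set of *on/off vectors* is $\mathcal V=\prod_k\{0,P_k^{\max}\}$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $e_l$ is the $l$th unit vector, and $\mathbf 1$ is the all-ones vector.

## III. Exact Channel Gain Conditions for Concavity

### A. Two Users on One Subcarrier

Let $K=2$ and $N=1$. Then $s_1=\sigma_1+\alpha_{21}p_2$, $s_2=\sigma_2+\alpha_{12}p_1$, and $t_k=s_k+p_k$. Consider the inequality

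$$\left(\frac{\alpha_{21}t_2}{s_1}\right)^2+\left(\frac{\alpha_{12}t_1}{s_2}\right)^2+2\alpha_{12}\alpha_{21}\le1+\alpha_{12}^2\alpha_{21}^2\left(\frac{t_1^2}{s_1^2}-1\right)\left(\frac{t_2^2}{s_2^2}-1\right). \tag{5}$$

*Theorem 1:* For $K=2$, $N=1$, and unit weights, $R$ is concave if and only if (5) holds at the four points $(0,0)$, $(P_1^{\max},0)$, $(0,P_2^{\max})$, and $(P_1^{\max},P_2^{\max})$.

*Proof:* See Appendix A. ■

At the origin, (5) reduces to $\alpha_{12}\sigma_1/\sigma_2+\alpha_{21}\sigma_2/\sigma_1\le1$. Section IV shows that the decisive corner can be either the one where both users transmit or one where a single user does.

### B. K Users on N Subcarriers

The matrix $Q(p)$ is a rational function of $p$, so it is not evident that finitely many points can determine its sign. Our main result shows that they do.

*Theorem 2:* Let $K$, $N$, the gains, and the positive weights be arbitrary.

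a) For every $n$ and every $\mu\ge0$, the set $\{p\in\mathbb R_+^K:Q^n(p)\succeq\mu I\}$ is convex.

b) The function $R$ is concave if and only if

$$Q^n(v)\succeq0\qquad\text{for all }v\in\mathcal V\text{ and }n=1,\dots,N. \tag{6}$$

In that case, the largest $\mu$ for which $R+\frac\mu2\sum_{k,n}(p_k^n)^2$ is concave is $\min_{n,\,v\in\mathcal V}\lambda_{\min}(Q^n(v))$.

c) Part b) remains true if (2) is replaced by any polytope in $\mathbb R_+^{KN}$ with nonempty interior. For subcarrier $n$, the set $\mathcal V$ is then replaced by the vertex set of the projection of the polytope onto the powers of that subcarrier.

*Proof:* See Appendix A. ■

Since (6) is also necessary, every channel that passes the conditions of [1] or [9] satisfies it. Part c) covers spectral masks and interference limits. Under a single total power constraint, each projection is a simplex, and only $N(K+1)$ matrices have to be checked.

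For per-user budgets and large $K$, a subset of the inequalities already gives a two-sided guarantee.

*Corollary 1:* Let $1\le r\le K$ be an integer, and check (6) only at the vectors $v$ with at most $r$ nonzero entries. If a check fails, $R$ is not concave. If all checks succeed, $R$ is concave under the budgets $(r/K)P_k^{\max}$.

*Proof:* The first claim follows from Theorem 2b). For the second, let $v\in\mathcal V$ have $m$ nonzero entries. If $m\le r$, then $(r/K)v$ lies between $0$ and the checked vector $v$. If $m>r$, averaging the restrictions of $v$ to the $r$-element subsets of its support gives $(r/m)v$, and $(r/K)v$ lies between $0$ and this average. In both cases $Q^n((r/K)v)\succeq0$ by Theorem 2a). Now apply Theorem 2b) to the reduced budgets. ■

For fixed $r$, this test takes polynomial time. An exact polynomial-time test is impossible unless P = NP.

*Theorem 3:* Deciding whether $R$ is concave, given rational data and with $K$ part of the input, is strongly coNP-complete. This holds even for $N=1$, unit weights, equal budgets, and cross gains $\alpha_{lk}\le3/K$.

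*Proof:* See Appendix B. ■

Hardness of recognizing convexity is known for cubic polynomials on a box [12] and for signomials [13]. Theorem 3 establishes it within the class (1). It concerns recognizing concavity and says nothing about the cost of maximizing $R$.

### C. Networks That Are Concave at All Power Levels

Without power budgets the subcarriers decouple, so we take $N=1$. When $B$ is invertible, put $M=AB^{-1}=B^{-1}A=I-B^{-1}$. For $s,t\in\mathbb R_+^K$, define

$$\Phi(s,t)=W^{-1}\operatorname{diag}(s)^2-MW^{-1}\operatorname{diag}(t)^2M^T. \tag{7}$$

Call a network a *cascade* if its users are the nodes of a rooted forest with positive edge labels such that, for $l\neq k$:

- if $k$ is an ancestor of $l$, then $\alpha_{lk}$ is the product of the labels on the path from $l$ to $k$;
- otherwise $\alpha_{lk}=0$.

*Theorem 4:* Let $N=1$.

a) For positive weights, $R$ is concave on $\mathbb R_+^K$ if and only if $B$ is invertible, $\Phi(\sigma,\sigma)\succeq0$, and $\Phi(Ae_l,Be_l)\succeq0$ for $l=1,\dots,K$.

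b) For unit weights, $R$ is concave on $\mathbb R_+^K$ if and only if the network is a cascade and

$$\sum_{l\text{ child of }k}\alpha_{lk}^2\sigma_l^2\le\sigma_k^2\qquad\text{for every }k. \tag{8}$$

*Proof:* See Appendix C. ■

A path with unit labels and equal noise powers is the familiar multiple-access channel with successive decoding, whose sum rate telescopes to a single logarithm. Part b) identifies every other network whose sum rate is concave at all powers.

### D. Symmetric Networks

Call a network *symmetric* if the weights are one and $\alpha_{lk}^n=\alpha>0$, $\sigma_k^n=1$, and $P_k^{\max}=P$ for all $n$ and $l\ne k$. Thus $P$ is the peak SNR.

*Theorem 5:* Fix $\alpha$ and $P$. The symmetric network has a concave sum rate for every $K$ if and only if

$$(1-2\alpha)P\le2\quad\text{and}\quad\alpha P^2(1-2\alpha-\alpha^2P)^2\le2(1+\alpha P)^2(1-2\alpha-\alpha P). \tag{9}$$

For $0<\alpha\le1/6$, this is equivalent to $P\le2/(1-2\alpha)$.

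*Proof:* See Appendix D. ■

## IV. Numerical Comparison

We compare our conditions with earlier ones on symmetric networks. All values below are evaluations of closed-form expressions.

First let $K=2$. At $(P,P)$, put $\gamma=1+P/(1+\alpha P)$. The right side of (5) minus its left side factors as

$$[1-\alpha^2(\gamma+1)^2]\,[1-\alpha^2(\gamma-1)^2],$$

and the second factor is positive. Hence the corners $(P,P)$ and $(P,0)$ give, respectively,

$$2\alpha(1+\alpha P)\le1,\qquad\alpha^2\left[(1+\alpha P)^2+\frac{(1+P)^2}{(1+\alpha P)^2}+2\right]\le1. \tag{10}$$

The corner $(0,P)$ gives the same condition as $(P,0)$. The origin gives $\alpha\le1/2$, which follows from (10). Both left sides in (10) increase with $\alpha$, so $R$ is concave exactly when $\alpha$ is at most a threshold $\alpha^*(P)$. Up to strictness, the first inequality is the quasi-concavity condition that [1] derives from [3] and uses as a benchmark.

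With $c=1+\alpha P$, the second inequality reads

$$\alpha^2(c^2+2)\le\frac{2(1-\alpha)}c-\frac{(1-\alpha)^2}{c^2}.$$

Put $\alpha=\kappa P^{-3/5}$ with $\kappa$ fixed, and let $P\to\infty$. The two sides are asymptotic to $\kappa^4P^{-2/5}$ and $2\kappa^{-1}P^{-2/5}$, while the first inequality in (10) eventually holds. Therefore

$$\alpha^*(P)\sim2^{1/5}P^{-3/5}.$$

In contrast, condition i) of [1], at the extreme values of its auxiliary variables, requires $\alpha^2[(1+P+\alpha P)^2-1]<1$. This forces $\alpha<1/P$. Table I shows the difference.

**Table I. Largest admissible cross gain for two symmetric users**

| Peak SNR $P$ | Conditions of [1] | Exact threshold $\alpha^*(P)$ | Quasi-concavity benchmark |
|---|---|---|---|
| $10$ | below $0.1$ | $0.18$ | $0.18$ |
| $10^2$ | below $0.01$ | $0.064$ | $0.066$ |
| $10^4$ | below $0.0001$ | $0.0045$ | $0.0070$ |

Next let $K$ grow. Condition v) of [1], with all auxiliary variables at their upper limits, requires $2\alpha(K-1)\le1$. So does any condition that implies diagonal dominance of the Hessian, because $Q(0)=(1-2\alpha)I+2\alpha\mathbf 1\mathbf 1^T$. For $\alpha=1/6$, these tests fail at every budget once $K\ge5$. By Theorem 5, the sum rate is nevertheless concave for all $K$ whenever $P\le3$.

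## V. Conclusion and Future Work

Concavity of the OFDM sum rate under per-user budgets is decided exactly by the Hessians at the on/off power vectors. The test is linear in the number of subcarriers, and its dependence on the number of users cannot be made polynomial unless P = NP. Two questions remain open here: whether a polynomial-time test can substantially improve on the factor $K/r$ in Corollary 1, and whether a similar criterion holds for multi-antenna links.

## Appendix A: Proofs of Theorems 1 and 2

*Lemma 1:* For any real $m\times m'$ matrix $L$, the set

$$\mathcal K(L)=\{(s,t)\in\mathbb R_+^m\times\mathbb R_+^{m'}:L\operatorname{diag}(t)^2L^T\preceq\operatorname{diag}(s)^2\}$$

is a closed convex cone.

*Proof:* The set is closed and invariant under nonnegative scaling, so it suffices to show that it is closed under addition. Take $(s,t)$ and $(s',t')$ in $\mathcal K(L)$, and denote the corresponding diagonal matrices by $S,T,S',T'$. Adding $\varepsilon\mathbf 1$ to $s$ and $s'$ preserves membership. By closedness, we may therefore assume that $s$ and $s'$ are positive.

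The matrices $X=S^{-1}LT$ and $X'=S'^{-1}LT'$ have norm at most one. The matrix $Z=LTT'L^T$ is symmetric, since $T$ and $T'$ are diagonal. With $D=(S^{-1}S')^{1/2}$,

$$XX'^T=S^{-1}ZS'^{-1}=D\left[(SS')^{-1/2}Z(SS')^{-1/2}\right]D^{-1}.$$

The symmetric matrix in brackets is thus similar to a matrix of norm at most one. Its eigenvalues are at most one, so $Z\preceq SS'$. Consequently,

$$L(T+T')^2L^T=LT^2L^T+2Z+LT'^2L^T\preceq(S+S')^2.\qquad ■$$

The bound $Z\preceq SS'$ is the instance of the transformer inequality [11] mentioned in Section I.

*Proof of Theorem 2:* Put $\tilde s=W^{-1/2}s(p)$ and $\tilde t=W^{-1/2}t(p)$, with diagonal matrices $\tilde S$ and $\tilde T$. By (4),

$$x^TQ(p)x=\|\tilde T^{-1}Bx\|^2-\|\tilde S^{-1}Ax\|^2.$$

Suppose $Bx=0$ for some $x\ne0$. Then $Ax=-x$, so $x^TQ(p)x<0$ for every $p$. The set in a) is then empty.

Now let $B$ be invertible, and substitute $x=B^{-1}\tilde Ty$. The inequality $Q(p)\succeq\mu I$ becomes

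$$\|\tilde S^{-1}M\tilde Ty\|^2+\mu\|B^{-1}\tilde Ty\|^2\le\|y\|^2\qquad\text{for all }y.$$

Let $L$ be the $2K\times K$ matrix formed by stacking $M$ on $\sqrt\mu B^{-1}$. The last condition says that $\|\operatorname{diag}(\tilde s,\mathbf 1)^{-1}L\tilde T\|\le1$. A matrix and its transpose have the same norm, so this is equivalent to $((\tilde s,\mathbf 1),\tilde t)\in\mathcal K(L)$. That pair is an affine function of $p$ by (3), and a) follows from Lemma 1. The case $\mu=0$ also gives, for invertible $B$,

$$Q(p)\succeq0\iff\Phi(s(p),t(p))\succeq0. \tag{11}$$

Next consider any polytope as in c), and let $\mu\ge0$. The function $R+\frac\mu2\sum_{k,n}(p_k^n)^2$ is smooth near the polytope, which has nonempty interior. It is therefore concave on the polytope if and only if its Hessian is negative semidefinite at every point of the polytope.

The Hessian is block diagonal with blocks $\mu I-Q^n(p^n)$. Hence the requirement is that $Q^n\succeq\mu I$ on the $n$th projection, for each $n$. By a), this holds if and only if it holds at the vertices of that projection. This proves c). For the set (2), each projection is the box $\prod_k[0,P_k^{\max}]$, whose vertex set is $\mathcal V$. This proves b). ■

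*Proof of Theorem 1:* We first note that $Q(p)$ always has a positive eigenvalue. At $p=0$, its first diagonal entry is $\sigma_1^{-2}$. For $p\ne0$,

$$p^TQ(p)p=\sum_k\left[(1-\sigma_k/t_k)^2-(1-\sigma_k/s_k)^2\right]>0,$$

because $t_k\ge s_k\ge\sigma_k$, with $t_k>s_k$ whenever $p_k>0$. For $K=2$, it follows that $Q(p)\succeq0$ if and only if $\det Q(p)\ge0$.

Write $a=\alpha_{21}$ and $b=\alpha_{12}$. Then $Q=u_1u_1^T+u_2u_2^T-u_3u_3^T-u_4u_4^T$, where

$$u_1=\frac{(1,a)^T}{t_1},\quad u_2=\frac{(b,1)^T}{t_2},\quad u_3=\frac{(0,a)^T}{s_1},\quad u_4=\frac{(b,0)^T}{s_2}.$$

The Cauchy–Binet formula gives

$$t_1^2t_2^2\det Q=(1-ab)^2+a^2b^2\left(\frac{t_1^2t_2^2}{s_1^2s_2^2}-\frac{t_1^2}{s_1^2}-\frac{t_2^2}{s_2^2}\right)-\frac{a^2t_2^2}{s_1^2}-\frac{b^2t_1^2}{s_2^2}.$$

This equals the right side of (5) minus its left side. Theorem 2b) completes the proof. ■

## Appendix B: Proof of Theorem 3

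By Theorem 2, nonconcavity is certified by a subcarrier $n$ and a vector $v\in\mathcal V$ with $Q^n(v)\not\succeq0$. Semidefiniteness of a rational matrix can be checked in polynomial time, so the problem is in coNP.

For hardness, we use positive one-in-three satisfiability. Given a collection of triples of Boolean variables, one must decide whether some assignment makes exactly one variable true in each triple. This problem is NP-complete [14, Problem LO4]. We pass through the even splitting of four-element sets, which is also the starting point of the discrepancy lower bounds in [15].

*Step 1: A doubly stochastic matrix.* Suppose there are $J$ triples on the variables $1,\dots,\nu-1$. Add the element $\nu$ to every triple. Let $m$ be the least even integer with $m\ge\max\{2\nu,2J,8\}$, and let $f_1,\dots,f_J\in\{0,1\}^m$ be the indicator vectors of the resulting four-element sets.

The instance is satisfiable if and only if some $z\in\{\pm1\}^m$ satisfies

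$$f_j^Tz=0\ \text{ for all }j,\qquad\mathbf 1^Tz=0. \tag{12}$$

Indeed, we may assume $z_\nu=1$ by changing all signs. Then $f_j^Tz=0$ says that exactly one member of triple $j$ has value $+1$. The $m-\nu$ unused coordinates can always be chosen to make $\mathbf 1^Tz=0$.

Let $H$ be the $m\times m$ matrix with the $2J$ rows $\pm\frac1{2m}(f_j-\frac4m\mathbf 1)^T$ and all other rows zero. Then $H\mathbf 1=H^T\mathbf 1=0$. Its entries have absolute value at most $1/(2m)$, so $\|H\|\le1/2$. Thus

$$C=\tfrac1m\mathbf 1\mathbf 1^T+H$$

is doubly stochastic, with entries at most $3/(2m)$.

For $z\in\{\pm1\}^m$, put $y=Cz$. Then $|y_i|\le1$ for all $i$, and $y=0$ if (12) holds. If (12) fails, then

$$\|y\|^2\ge2/m^2. \tag{13}$$

To see this, note that $\mathbf 1^Tz\ne0$ gives $\|y\|^2\ge(\mathbf 1^Tz)^2/m\ge4/m$. If instead $\mathbf 1^Tz=0$, then $|f_j^Tz|\ge2$ for some $j$, and two entries of $y$ have absolute value at least $1/m$.

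*Step 2: The network.* Let $K=2m$, $\varepsilon=m^{-4}$, $\delta=\varepsilon^2(1-m^{-3})/2$, and

$$A=\begin{pmatrix}0&0\\C&0\end{pmatrix}.$$

The first $m$ users have noise $1-\varepsilon$, and the others have noise $1-\varepsilon+\delta$. All budgets equal $2\varepsilon$. The cross gains are at most $3/K$, and all numerators and denominators are bounded by a polynomial in $m$.

Since $A^2=0$, we have $B^{-1}=I-A$ and $M=A$. At an on/off vector, the powers of the first group are $\varepsilon(\mathbf 1+z)$ with $z\in\{\pm1\}^m$. The matrix $\Phi(s,t)$ is then block diagonal, with blocks $(1-\varepsilon)^2I$ and

$$F_z=\operatorname{diag}\big((1+\delta)\mathbf 1+\varepsilon y\big)^2-C\operatorname{diag}(\mathbf 1+\varepsilon z)^2C^T.$$

By (11) and Theorem 2, $R$ is concave if and only if $F_z\succeq0$ for every $z$.

*Step 3: The sign of $F_z$.* Using $C\mathbf 1=C^T\mathbf 1=\mathbf 1$ and $z_i^2=1$, we get

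$$(F_z\mathbf 1)_i=\beta+2\varepsilon\delta y_i+\varepsilon^2y_i^2,\qquad\beta=\delta^2-\varepsilon^2m^{-3}\in[-\varepsilon^2m^{-3},0).$$

If (12) holds, then $y=0$ and $\mathbf 1^TF_z\mathbf 1=m\beta<0$.

If (12) fails, then (13) and $2\varepsilon\delta\le\varepsilon^3$ give

$$\mathbf 1^TF_z\mathbf 1\ge-\frac{\varepsilon^2}{m^2}-m\varepsilon^3+\frac{2\varepsilon^2}{m^2}\ge\frac{\varepsilon^2}{2m^2},\qquad\|F_z\mathbf 1\|^2\le9m\varepsilon^4.$$

For $u\perp\mathbf 1$, we have $C^Tu=H^Tu$. Hence

$$u^TF_zu\ge\left[(1-\varepsilon)^2-\tfrac14(1+\varepsilon)^2\right]\|u\|^2\ge\tfrac12\|u\|^2.$$

Any vector can be written as $x=c\mathbf 1+u$ with $u\perp\mathbf 1$, and then

$$x^TF_zx\ge\frac{c^2\varepsilon^2}{2m^2}-2|c|\,\|F_z\mathbf 1\|\,\|u\|+\frac{\|u\|^2}2\ge c^2\left(\frac{\varepsilon^2}{2m^2}-18m\varepsilon^4\right)\ge0.$$

The last step uses $36m^3\varepsilon^2=36m^{-5}\le1$.

Thus $F_z\succeq0$ exactly when (12) fails. It follows that $R$ is concave if and only if the instance is unsatisfiable. ■

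## Appendix C: Proof of Theorem 4

*Part a).* As shown in Appendix A, concavity requires $B$ to be invertible. By Lemma 1, the pairs $(s,t)\ge0$ with $\Phi(s,t)\succeq0$ form a closed convex cone. Moreover,

$$(s(p),t(p))=(\sigma,\sigma)+\sum_lp_l\,(Ae_l,Be_l).$$

Sufficiency now follows from (11). For necessity, take $p=0$. Then take $p=\tau e_l$, divide the pair by $\tau$, and let $\tau\to\infty$.

*Part b), cascades.* Consider a cascade. Let $E$ be the matrix with $E_{kl}=\alpha_{lk}$ when $k$ is the parent of $l$, and zeros elsewhere. The product rule for the gains says that $A=BE$. Hence $B(I-E)=I$ and $M=E$.

Each column of $E$ has at most one nonzero entry, so $\Phi(s,t)$ is diagonal, with entries $s_k^2-\sum_jE_{kj}^2t_j^2$. For $(s,t)=(Ae_l,Be_l)$, we have $s=Et$ with $E$ and $t$ nonnegative, so these entries are nonnegative. For $(s,t)=(\sigma,\sigma)$, they are nonnegative exactly when (8) holds. By a), a cascade has a concave sum rate on $\mathbb R_+^K$ if and only if (8) holds.

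*Part b), necessity of the cascade structure.* Assume that $R$ is concave on $\mathbb R_+^K$. Let $V_l=\{k:A_{kl}>0\}$ and $U_l=V_l\cup\{l\}$. Write $\mathbb R^U$ for the vectors supported on a set $U$.

Fix $l$, and put $s=Ae_l$ and $t=Be_l$. Their supports are $V_l$ and $U_l$. For $k\notin V_l$, the $k$th diagonal entry of $\Phi(s,t)$ is $-\sum_jM_{kj}^2t_j^2$, so it must vanish. Hence $M$ maps $\mathbb R^{U_l}$ into $\mathbb R^{V_l}$.

The invertible matrix $B^{-1}=I-M$ therefore maps $\mathbb R^{U_l}$ onto itself, and so does $B$. Thus $A=MB$ maps $\mathbb R^{U_l}$ into $\mathbb R^{V_l}$. In particular, $j\in V_l$ implies $V_j\subseteq V_l$. Since $l\notin V_l$, the relation defined by $l\prec k\iff k\in V_l$ is a strict partial order.

Suppose $V_l$ is nonempty. The inequality $\Phi(s,t)\succeq0$ shows that the matrix with entries $M_{kj}t_j/s_k$, for $k\in V_l$ and $j\in U_l$, has norm at most one. Given $x\in\mathbb R^{U_l}$, apply this matrix to the vector with entries $(Bx)_j/t_j$. We have $(Bx)_l=x_l$, $t_l=1$, and $t_k=s_k=A_{kl}$ for $k\in V_l$. This yields

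$$0\le x_l^2+\sum_{k\in V_l}\frac{(Bx)_k^2-(Ax)_k^2}{A_{kl}^2}=x_l^2+\sum_{k\in V_l}\frac{x_k^2+2x_k(Ax)_k}{A_{kl}^2}.$$

Choose $x_k=A_{kl}u_k$ for $k\in V_l$, and $x_l=-\sum_{k\in V_l}u_k$. With $G_{kj}=A_{kj}A_{jl}/A_{kl}$, the inequality becomes

$$0\le2\sum_{j,k\in V_l,\ j<k}(G_{kj}+G_{jk}-1)\,u_ju_k\qquad\text{for all real }u.$$

A positive semidefinite form with zero diagonal is zero. Hence $G_{kj}+G_{jk}=1$ for distinct $j,k\in V_l$.

At most one of $A_{kj}$ and $A_{jk}$ is positive. It follows that $V_l$ is totally ordered by $\prec$, and that $A_{kl}=A_{kj}A_{jl}$ whenever $l\prec j\prec k$.

Declare the least element $\pi(l)$ of $V_l$ to be the parent of $l$, with edge label $A_{\pi(l)l}$. Declare $l$ a root if $V_l$ is empty. For a nonroot $l$, we have $V_l=\{\pi(l)\}\cup V_{\pi(l)}$. Induction on $|V_l|$ shows that $V_l$ is the set of ancestors of $l$ and that the gains multiply along paths. The network is therefore a cascade. ■

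## Appendix D: Proof of Theorem 5

All subcarriers have the same matrix $Q$, so we consider one of them. Put $b=1-\alpha$, $d=1-2\alpha$, and $\theta=\alpha bP$.

*Step 1: Reduction to two variables.* Take an on/off vector with $m\ge1$ active users, and let $c=1+\alpha mP$. Silent users have $s_k=t_k=c$. Active users have $s_k=s$ and $t_k=t$, where $s=c-\alpha P$ and $t=c+bP$.

For $x\in\mathbb R^K$, let $u=\mathbf 1^Tx$, and let $\xi$ be the mean of $x$ over the active users. Since $(Ax)_k=\alpha(u-x_k)$ and $(Bx)_k=\alpha u+bx_k$,

$$x^TQx=m\,q_m(u,\xi)+\lambda\sum_{k\text{ active}}(x_k-\xi)^2+\frac d{c^2}\sum_{k\text{ silent}}x_k^2, \tag{14}$$

where $\lambda=b^2/t^2-\alpha^2/s^2$ and

$$q_m(u,\xi)=\frac{(\alpha u+b\xi)^2}{t^2}-\frac{\alpha^2(u-\xi)^2}{s^2}+\frac{2\alpha u(u-m\xi)}{mc^2}.$$

If $R$ is concave for every $K$, then each form $q_m$ is positive semidefinite. To see this, fix $(u,\xi)$, take $x$ constant on each of the two groups, and let $K\to\infty$ in (14). The second term is zero, and the third is $d(u-m\xi)^2/[c^2(K-m)]$, which tends to zero.

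Conversely, suppose that $d\ge0$ and that every $q_m$ is positive semidefinite. Then $\lambda=q_m(0,1)\ge0$, so (14) is nonnegative. Also $Q(0)=dI+2\alpha\mathbf 1\mathbf 1^T\succeq0$. By Theorem 2, $R$ is concave for every $K$.

*Step 2: The sign of $q_m$.* Substitute $\alpha u=c\omega$ and $\xi=P\omega+\zeta$. Using the identities

$$bs+\alpha t=c,\qquad bs-\alpha t=dc-2\theta,\qquad b^2s-\alpha^2t=dc-\theta,$$

we obtain

$$q_m=\frac2{\alpha mc}\,\omega^2-\frac{2P(dc-\theta)}{cst}\,\omega\zeta+\frac{c(dc-2\theta)}{s^2t^2}\,\zeta^2.$$

The first coefficient is positive, so $q_m$ is positive semidefinite if and only if its determinant is nonnegative. Put $v_m=1/c$, and note that $\alpha mP/c=1-v_m$. The determinant condition is then $h(v_m)\ge0$, where

$$h(v)=2(d-2\theta v)-P(1-v)(d-\theta v)^2.$$

*Step 3: Only two values matter.* Direct calculation gives $h(0)=d(2-dP)$ and

$$(1+\alpha P)^3h(v_1)=2(1+\alpha P)^2(d-\alpha P)-\alpha P^2(d-\alpha^2P)^2.$$

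Thus $h(v_1)\ge0$ is the second inequality in (9). It implies $d\ge2\theta v_1>0$. Given this, $h(0)\ge0$ is the first inequality in (9). Since $v_m\to0$, both inequalities are necessary.

If both hold, then on $[0,v_1]$,

$$h''(v)=-P\left[2\theta^2(1-v)+4\theta(d-\theta v)\right]\le0.$$

So $h$ is concave on this interval and nonnegative at its endpoints. Hence $h(v_m)\ge0$ for all $m$, and Step 1 proves sufficiency.

Finally, let $0<\alpha\le1/6$. Concavity is preserved when the budget decreases, so it suffices to verify the second inequality in (9) at $P=2/d$. There it reads

$$2\alpha(d-2\alpha^2/d)^2\le d-2\alpha/d.$$

The left side is at most $2\alpha d^2\le4/27$, and the right side is at least $1/6$. This completes the proof. ■

## References

[1] J. Chi, J. Kim, Y. Ha, and H.-W. Lee, "On the concavity of the sum-rate function in OFDM systems," *IEEE Commun. Lett.*, 2014, doi: 10.1109/LCOMM.2014.2334323.

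[2] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, pp. 57–73, 2008.

[3] S. Hayashi and Z.-Q. Luo, "Spectrum management for interference-limited multiuser communication systems," *IEEE Trans. Inf. Theory*, vol. 55, no. 3, pp. 1153–1175, 2009.

[4] S. R. Bhaskaran, S. V. Hanly, N. Badruddin, and J. S. Evans, "Maximizing the sum rate in symmetric networks of interfering links," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, 2010.

[5] Y. Zhao and G. J. Pottie, "Optimal spectrum management in multiuser interference channels," arXiv:1102.3758, 2011.

[6] R. L. G. Cavalcante, T. Piotrowski, and S. Stańczak, "Cellular, cell-less, and everything in between: A unified framework for utility region analysis in wireless networks," arXiv:2507.23707, 2025.

[7] H. Kuroda and R. L. G. Cavalcante, "Sum-rate maximization via convex optimization using subgradient projections onto nonlinear spectral radius constraint sets," arXiv:2602.21592, 2026.

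[8] P. Tsiaflakis, C. W. Tan, Y. Yi, M. Chiang, and M. Moonen, "Optimality certificate of dynamic spectrum management in multi-carrier interference channels," in *Proc. IEEE ISIT*, 2008.

[9] D. Yamamoto, *Convexity Analysis and Splitting Algorithm for the Sum-Rate Maximization Problem*. Kyoto, Japan: Graduate School of Informatics, Kyoto University, 2010 (as described in [1]).

[10] A. Liu, Y. Liu, H. Xiang, and W. Luo, "Duality, polite water-filling, and optimization for MIMO B-MAC interference networks and iTree networks," arXiv:1004.2484, 2010.

[11] F. Kubo and T. Ando, "Means of positive linear operators," *Math. Ann.*, vol. 246, pp. 205–224, 1980.

[12] A. A. Ahmadi and G. Hall, "On the complexity of detecting convexity over a box," arXiv:1806.06173, 2018.

[13] R. Zheng, I. Sakos, and A. Varvitsiotis, "Recognizing signomial convexity is hard," arXiv:2610.01812, 2026.

[14] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. San Francisco, CA, USA: Freeman, 1979.

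[15] M. Charikar, A. Newman, and A. Nikolov, "Tight hardness results for minimizing discrepancy," in *Proc. ACM-SIAM SODA*, 2011.
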